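\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\title{Holonomy and the Worst-Case Consensus Time of Vector-Valued Gossip Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gossip protocols in which every agent has $m$ real registers and an interacting pair applies one of finitely many stochastic matrices, the same for all network sizes. Suppose that every periodic schedule on every connected network drives all registers to a common value. No positivity is assumed, even on the diagonal. We prove that there are then only two possibilities, separated by a holonomy condition on the total weight of each agent. If the condition holds and each of $n$ agents loads its input into all its registers, then every agent obtains a fixed weighted average of the inputs, in designated registers and to accuracy $\varepsilon$, within $O(n^2\log(1/\varepsilon))$ connected rounds. The order of updates is arbitrary, and the factor $n^2$ is optimal. If the condition fails, there are periodic schedules on bounded-degree networks under which disagreement lasts for $e^{\Omega(n)}$ rounds. We also prove, without the consensus assumption, that the worst-case number of rounds of length at most $B$ needed to contract the whole matrix product is either polynomial or at least exponential in $B$. For rational matrices this alternative is decidable.

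\textbf{Keywords:} Consensus; Gossiping; Holonomy; Convergence Time; Products of Stochastic Matrices
\end{abstract}

\section{Introduction}\label{sec:intro}

In a gossip process, agents meet two at a time and replace their states by convex combinations of the values that they hold~\cite{boyd}. The value on which they eventually agree usually depends on the order of the meetings. For scalar states and positive weights, Chen, Belabbas and Liu~\cite{cbl} showed that it is independent of the order exactly when the weights satisfy a holonomy condition. Bayram, Belabbas and Ba\c{s}ar~\cite{bbb} carried holonomy over to vector-valued states and to matrices with zero entries. They gave a sufficient condition for a finite limit set, on bridgeless graphs and along specially constructed schedules. They left open the characterization of the local matrices that produce prescribed consensus weights, and the design of decentralized schemes that need no restriction on the graph.

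In this paper we take the freedom from such restrictions as the starting point. A \emph{protocol} is a finite list of stochastic matrices acting on pairs of agents, to be used on networks of every size. We call it a \emph{consensus protocol} if all registers reach agreement under every periodic schedule on every connected network. Three questions arise.
\begin{enumerate}
\item Which consensus protocols compute a weighted average that does not depend on the order of updates?
\item How long do they take, given that zero entries allow a step to move values around without averaging them?
\item What happens to the convergence time if order independence is given up?
\end{enumerate}
The last two are instances of a question of Olshevsky~\cite[Sec.~4.2]{thesis}, who asked where the line between polynomial and exponential convergence time lies. We find this line for the protocols just described, and it is a form of holonomy. Our contributions are as follows.
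\begin{itemize}
\item We introduce \emph{agentwise holonomy}. It lets the weight vector move, provided that the total weight of each agent stays fixed. For consensus protocols it is equivalent to order independence of the agents' influences on the limit.
\item An agentwise holonomic consensus protocol, started with each input copied into all registers of its agent, delivers the weighted average to designated registers of all agents in $O(n^2\log(1/\varepsilon))$ connected rounds. The graph may have bridges, and the schedule needs no coordination. No consensus protocol needs fewer than order $n^2$ rounds in the worst case.
\item Every other consensus protocol needs exponentially many rounds for some periodic schedules on bounded-degree networks. On these networks a single agent also keeps a fixed share of the influence.
\item For an arbitrary protocol, the worst-case contraction time of the full matrix product is either polynomial or at least exponential in the length of a round. For rational matrices one can decide which.
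\end{itemize}
Thus a designer who wants only agreement, and does not care about the agreed value, must still use a holonomic protocol to avoid exponential worst-case time. Our results concern rank-one limits. The limits with several clusters or with permutation blocks that appear in~\cite{bbb} count here as failures of consensus.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} lists some remaining questions.

\textbf{Literature Review.} A quadratic bound is known for doubly stochastic matrices with positive diagonal and nonzero entries bounded below~\cite{noot}. Polynomial bounds are also known under a common stationary vector and related hypotheses~\cite{degree,chazelle,sz,cb}. These results give sufficient conditions and use positive diagonals. Exponentially slow examples for particular update rules appear in~\cite{akl,degree}, and a quadratic lower bound for scalar states in~\cite{lower}. Without positive diagonals, ergodicity of doubly stochastic chains is characterized in~\cite{backward}, and deciding consensus for a given finite set of matrices is NP-hard~\cite{bo}. Local matrices that are holonomic in the sense of~\cite{bbb} are constructed in~\cite{bb}. Fixing finitely many pairwise rules for all network sizes is the convention of population protocols~\cite{angluin}.

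Our proofs borrow three ideas. The duality between cycles of transitions and linear potentials is standard for vector addition systems; see~\cite{vass}. The quadratic identity in Section~\ref{sub:full} is the comparison function of Touri and Nedi\'c~\cite{random}. Bounding the disagreement summed over all steps is the approach of Chazelle's $s$-energy~\cite{chazelle}. The main new work lies in obtaining such bounds when there is neither a positive diagonal nor a common stationary vector.

\textbf{Notations and conventions.} Stochastic means row stochastic. States are column vectors, weights are row vectors, and $\one$ is the all-ones column. The block of a vector $z$ at agent $i$ is $z^i$. For a row vector, $z^i\one$ is called the \emph{total} of $z$ at $i$. For a stochastic matrix $P$, put
\[
\mu(P)=\max_{a,b}\ \max_{f}\ \big((Pf)_a-(Pf)_b\big),
\]
where $f$ ranges over vectors with entries in $[0,1]$. This is the coefficient of ergodicity. It is submultiplicative, and the powers of $P$ converge to a rank-one matrix if and only if $\mu(P^k)<1$ for some $k$~\cite{seneta}.

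\section{Preliminaries}\label{sec:prelim}

\textbf{Protocols.} A \emph{protocol} consists of an integer $m\ge1$, a finite directed graph $G=(V,E)$, and a stochastic $2m\times2m$ matrix $A_e$ for each $e\in E$. Loops and parallel edges are allowed. We assume that $E\neq\emptyset$ and that $G$ is connected when directions are ignored. The nodes of $G$ are called \emph{types} and its edges \emph{rules}.

A \emph{population} is a set of $n\ge2$ agents, each with a type and $m$ real \emph{registers}. A \emph{step} $s=(e,i,j)$ consists of a rule $e$ and distinct agents $i,j$ whose types are the tail and the head of $e$. Its local stochastic matrix $A_s\in\R^{nm\times nm}$ acts as $A_e$ on the registers of $(i,j)$ and as the identity elsewhere. A \emph{word} is a finite, possibly empty, sequence of steps $\gamma=s_1\cdots s_k$. It takes the state $x$ to $P_\gamma x$, where
\[
P_\gamma=A_{s_k}\cdots A_{s_1}.
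\]
The networks of~\cite{cbl,bbb} correspond to a simple graph $G$ and the population with one agent of each type. A protocol with a single type describes identical agents.

\textbf{Rounds and consensus.} A word is a \emph{round} if the pairs that interact in it form a connected graph on the population. Successive rounds may use different graphs and have different lengths.

\begin{defn}[Consensus protocol]\label{def:consensus}
A protocol is a \emph{consensus protocol} if, for every round $\gamma$ on every population, $P_\gamma^k$ converges to a rank-one matrix $\one p_\gamma$. The \emph{influence} of agent $i$ under $\gamma$ is then $p_\gamma^i\one$.
\end{defn}

This holds, for instance, if each $A_e$ is irreducible with positive diagonal. The definition itself requires neither property.

\textbf{Inputs and convergence time.} Running the protocol on \emph{inputs} $\xi_i\in[0,1]$ means starting from $x^i=\xi_i\one$. A round is \emph{$t$-slow} if there are inputs and two agents such that, after any $k\le t$ repetitions of the round, all registers of the first agent are at most $1/8$ and all registers of the second are at least $7/8$.

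To measure convergence of all registers from all initial states, let $T(B)$ be the least $t$ such that $\mu(P_\gamma)\le1/2$ whenever $\gamma$ is a concatenation of $t$ rounds of at most $B$ steps each, on any population. Put $T(B)=\infty$ if there is no such $t$. The function $T$ is nondecreasing, and only populations with $n\le B+1$ enter its definition.

\section{Main Results}\label{sec:main}

\textbf{Agentwise holonomy.} Let $w=(w_v)_{v\in V}$ be a family of nonnegative row vectors in $\R^m$, and put $\omega_v=w_v\one$. On a population, we also write $w$ for the row vector whose block at an agent of type $v$ is $w_v$. We write $\omega_i$ for its total at agent $i$, and $\Omega=\sum_i\omega_i$.

\begin{defn}[Agentwise holonomy]\label{def:hol}
A protocol is \emph{agentwise $w$-holonomic} if all $\omega_v$ are positive and
\begin{equation}\label{eq:hol}
(wP_\gamma)^i\one=\omega_i
\end{equation}
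for every population, word $\gamma$ and agent $i$. We call it \emph{holonomic} if this holds for some $w$.
\end{defn}

The \emph{orbit set} $\mathcal O_v$ consists of all blocks $(wP_\gamma)^i$ with $i$ of type $v$. A register of type $v$ is \emph{essential} if some vector of $\mathcal O_v$ is positive on it. Every agent has an essential register, and all registers are essential if $w$ is positive. In~\cite{bbb}, the weight vector must return after finitely many turns around each cycle. Here its orbit may be infinite, and the constraint is placed on the totals.

For a holonomic consensus protocol, applying~\eqref{eq:hol} to the powers of a round gives
\begin{equation}\label{eq:influence}
p_\gamma^i\one=\omega_i/\Omega .
\end{equation}

\begin{exmp}
For $m=1$, condition~\eqref{eq:hol} says that $w$ is a common left fixed vector. For positive weights on a simple graph this is the holonomy of~\cite{cbl}. For $m>1$ there need not be such a fixed vector. Take one type, $m=2$, and the rule that overwrites all four registers by $(x^i_1+x^j_2)/2$. With $w_v=(1,0)$, a step produces the blocks $(1,0)$ and $(0,1)$. The protocol is holonomic, although its matrix fixes no nonzero vector of the form $(u,u)$.
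\end{exmp}

\textbf{Main Theorems.} The first theorem describes what the agents can compute from their inputs.

\begin{thm}\label{thm:main}
For every consensus protocol the following statements hold, with constants $c,C>0$ that depend only on the protocol and, in assertion~\ref{it:fast}, on $w$.
\begin{enumerate}
\item\label{it:fast} Suppose that the protocol is agentwise $w$-holonomic. Run it on $n$ agents with inputs $\xi_i\in[0,1]$, and let $0<\varepsilon\le1/2$. After any $Cn^2\log(1/\varepsilon)$ or more rounds, of whatever lengths, every essential register is within $\varepsilon$ of $\sum_i\omega_i\xi_i/\Omega$.
\item\label{it:slow} Suppose that the protocol is not holonomic. For every $n$ in some infinite arithmetic progression, there is a $ce^{cn}$-slow round on $n$ agents in which each agent takes part in at most $C$ steps, and under which some agent has influence at least $c$.
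\item\label{it:path} In either case, for all large $n$ there is a $cn^2$-slow round on $n$ agents that uses each edge of a path once.
\end{enumerate}
\end{thm}

The second theorem covers all registers and all initial states, and makes no assumption on the protocol.

\begin{thm}\label{thm:full}
\begin{enumerate}
\item\label{it:gap} A holonomic consensus protocol satisfies $T(B)\le B^C$ for some $C$ and all $B\ge2$. Every other protocol satisfies $e^{cB}\le T(B)\le\infty$ for some $c>0$ and all large $B$.
\item\label{it:decide} For rational matrices, holonomy can be tested in polynomial time, and it is decidable which of these two cases holds.
\item\label{it:exponent} The exponent $C$ cannot be bounded in terms of $G$ and $m$ alone.
\end{enumerate}
\end{thm}

Assertion~\ref{it:exponent} shows that the quadratic bound of Theorem~\ref{thm:main} does not extend to the full matrix product.

\begin{cor}\label{cor:equiv}
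For a consensus protocol, the following are equivalent:
\begin{enumerate}
\item[(a)] it is holonomic;
\item[(b)] on each population, the influences do not depend on the round;
\item[(c)] the largest influence possible among $n$ agents tends to $0$ as $n\to\infty$;
\item[(d)] $T(B)$ is bounded by a polynomial;
\item[(e)] $T(B)=e^{o(B)}$.
\end{enumerate}
\end{cor}

Condition (c) is a worst-case form of the criterion of Golub and Jackson~\cite{gj} for the wisdom of crowds.

\section{Analysis and Proofs of Theorems}\label{sec:proof}

It is convenient to read schedules backwards. For a word $\zeta=s_1\cdots s_k$, put $Q_\zeta=A_{s_1}\cdots A_{s_k}$. This equals $P_\gamma$ for the reversed word $\gamma$, and reversal preserves rounds. Row $a$ of $Q_\zeta$ is the law of the final position of a \emph{walker} that starts at register $a$ and jumps according to $A_{s_1},\dots,A_{s_k}$ in turn. For a round $\zeta$ of a consensus protocol, $q_\zeta$ denotes the stationary probability vector of $Q_\zeta$.

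\subsection{Slow Networks}

\begin{prop}\label{prop:equal}
Suppose that, under every round of a consensus protocol, agents of the same type have the same influence. Then the protocol is holonomic.
\end{prop}

\begin{proof}
Call a row vector \emph{balanced} if its totals at agents of the same type are equal. By hypothesis every $q_\zeta$ is balanced. For a round $\zeta$ and any word $\zeta'$, we have $Q_{\zeta^k\zeta'}\to\one q_\zeta Q_{\zeta'}$, so $q_{\zeta^k\zeta'}\to q_\zeta Q_{\zeta'}$. Hence $q_\zeta Q_{\zeta'}$ is balanced as well.

Since $G$ is connected, some population $U$ containing all types admits a round $\zeta$. Put $q=q_\zeta$. Choose a representative agent of each type $v$, and let $w_v$ be its block in $q$. Since $q$ is balanced, some $\omega_v$ is positive.

Let $\zeta'$ be a word on a population $W=\{1,\dots,n\}$. Take disjoint copies $U_0,\dots,U_n$ of $U$, with copies $\zeta_0,\dots,\zeta_n$ of $\zeta$. Identify $i\in W$ with the representative of its type in $U_i$. Let $\zeta^*$ be a round on the union. As $k\to\infty$, every limit point of the stationary vectors of the rounds $\zeta^*\zeta_0^k\cdots\zeta_n^k$ has the form $(\lambda_0q,\dots,\lambda_nq)$. It is balanced, so all $\lambda_i$ equal $1/(n+1)$. By the first paragraph and continuity, $(q,\dots,q)Q_{\zeta'}$ is balanced. Its restriction to $W$ is $wQ_{\zeta'}$, and its restriction to $U_0$ is still $q$. This proves~\eqref{eq:hol}.

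It remains to show that every $\omega_v$ is positive. Otherwise some rule joins types $v,v'$ with $\omega_v>0=\omega_{v'}$. Take two agents of type $v$ and one of type $v'$, and let the third interact with the first two alternately. By~\eqref{eq:hol}, a walker that starts in the support of $w$ never enters the third agent. It therefore never leaves its initial agent. Two such walkers, one in each agent of type $v$, contradict Definition~\ref{def:consensus}.
\end{proof}

Any difference in influence can be amplified by placing copies of the network in series.

\begin{prop}\label{prop:amplify}
Assertion~\ref{it:slow} of Theorem~\ref{thm:main} holds.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:equal}, there are a round $\zeta$ on a population $U$ and agents $i,j$ of the same type such that $i$ has smaller influence than $j$. Choose $\alpha<\beta$ strictly between these influences, and put $\rho=\alpha/\beta\in(0,1)$. After replacing $\zeta$ by a power, a walker started anywhere in $U$ ends at $i$ with probability at most $\alpha$, and at $j$ with probability at least $\beta$.

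For $h\ge2$, form a chain of copies $U_1,\dots,U_h$ by identifying agent $j$ of each copy with agent $i$ of the next. Form a second chain $U_0,U_{-1},\dots,U_{1-h}$ in the same way, and identify the agents $i$ of $U_0$ and $U_1$. The population has $n=2h(|U|-1)+1$ agents. Our round runs $\zeta$ on all odd copies and then on all even copies. Each agent takes part in a bounded number of steps. Call the agents $j$ of $U_h$ and $U_{1-h}$ the \emph{end agents}.

Start a walker in the end agent of $U_h$, and let $Y$ be the index of the next copy to be run that contains the walker. If $1\le Y<h$, running that copy raises $Y$ by one with probability at least $\beta$ and lowers it by one with probability at most $\alpha$. Otherwise $Y$ is unchanged. Since
\[
\beta(\rho-1)+\alpha(\rho^{-1}-1)=0,
\]
the process $\rho^Y$ is a supermartingale in this range. By optional stopping, each excursion of $Y$ below $h$ reaches $0$ with probability at most $\rho^{h-1}$. At most $2t$ excursions begin in $t$ rounds. So the walker enters the second chain within $t$ rounds with probability at most $2t\rho^{h-1}$. The symmetric bound holds for the other end agent. With input $0$ on the second chain and $1$ elsewhere, the reversed round is therefore $(\rho^{1-h}/16)$-slow.

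For the influence, start the walker from the stationary law. Let $\lambda_l$ be the probability that it lies in $U_l$ when that copy is run. Fix $1\le l<h$, and consider the agent shared by $U_l$ and $U_{l+1}$. The probability of being beyond this agent can change only when $U_{l+1}$ is run, so by periodicity it does not change at all. Hence the probability of being at the shared agent is the same before and after that run. It is at least $\beta\lambda_l$ before and at most $\alpha\lambda_{l+1}$ after. Thus $\lambda_l\le\rho\lambda_{l+1}$, and symmetrically in the second chain. Since $\sum_l\lambda_l\ge1$, we get $\lambda_h+\lambda_{1-h}\ge1-\rho$. One of the end agents therefore has influence at least $\beta(1-\rho)/2$.
\end{proof}

\begin{prop}\label{prop:path}
Assertion~\ref{it:path} of Theorem~\ref{thm:main} holds.
\end{prop}

\begin{proof}
Fix a rule $e$ and put $A=A_e$. Among the agents $1,\dots,n$, give the odd ones the tail type of $e$ and the even ones its head type. The round applies $e$ to all pairs $(2l-1,2l)$ and then to all pairs $(2l+1,2l)$.

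Until it reaches an end of the path, a walker takes part in one step per half-round. Its index $I_k\in\{1,\dots,2m\}$ within its pair is a Markov chain with matrix $A$. Let $\chi$ be the indicator of the last $m$ indices. The displacement in half-round $k$ is $(-1)^{k-1}(\chi(I_k)-\chi(I_{k-1}))$.

The powers of $A$ converge, so $-1$ is not an eigenvalue and we can write $\chi=g+Ag$. The total displacement after $S$ half-rounds is then
\[
2\sum_{k=1}^S(-1)^{k-1}\chi(I_k)+O(1)
=2\sum_{k=1}^S(-1)^{k-1}\big(g(I_k)-(Ag)(I_{k-1})\big)+O(1).
\]
The last sum is a martingale with bounded increments. By Kolmogorov's inequality, for large $n$ the walker travels a distance $n/5$ within $t$ rounds with probability $O(t/n^2)$. Take input $0$ on the left half and $1$ on the right half, and consider agents $\lfloor n/4\rfloor$ and $\lfloor3n/4\rfloor$.
\end{proof}

\subsection{A Potential for Steps That Do Not Average}\label{sub:potential}

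In Sections~\ref{sub:potential}--\ref{sub:full}, the protocol is agentwise $w$-holonomic. Let $K_v$ be the set of nonnegative vectors in the affine hull of $\mathcal O_v$, and let $Z_v$ be the linear space parallel to that hull. The vectors of $K_v$ have total $\omega_v$, so $K_v$ is a polytope. The vectors of $Z_v$ have total $0$.

Any two orbit vectors can be produced on disjoint populations and then brought together in one step. So a rule $e$ from $v$ to $v'$ maps $\mathcal O_v\times\mathcal O_{v'}$ into itself. Passing to affine hulls and using $A_e\ge0$ gives
\begin{equation}\label{eq:invariant}
(K_v\times K_{v'})A_e\subseteq K_v\times K_{v'},\qquad
(Z_v\times Z_{v'})A_e\subseteq Z_v\times Z_{v'} .
\end{equation}

With zero entries, a step can involve both low and high values without combining them. We record such steps by colouring registers.

\begin{defn}[Labels and moves]
A \emph{label} of type $v$ colours some of the $m$ registers red or blue, in such a way that the coloured set contains the support of a vector of $K_v$. It is \emph{pure} if it uses one colour only.

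A \emph{move} consists of a rule $e$, a \emph{source} pair of labels $(\ell_1,\ell_2)$ and a \emph{target} pair $(\ell_1',\ell_2')$, both of the types required by $e$, with this property: if register $a$ is coloured in the source and $A_e(a,b)>0$, then $b$ has the same colour in the target. The move is \emph{mixed} if both colours occur in its target pair.
\end{defn}

Every label colours at least one register. In a move that is not mixed, all four labels are pure and of the same colour. A \emph{potential} is a real function $\phi$ on labels that vanishes on pure labels and satisfies
\begin{equation}\label{eq:potential}
\phi(\ell_1)+\phi(\ell_2)-\phi(\ell_1')-\phi(\ell_2')\ge1
\end{equation}
for every mixed move. For all other moves the left side is $0$.

\begin{prop}\label{prop:potential}
Every agentwise $w$-holonomic consensus protocol has a potential.
\end{prop}

\begin{proof}
We use Gordan's alternative: given finitely many integer vectors, either a linear functional is positive on all of them, or a nontrivial combination of them with nonnegative integer coefficients vanishes. So if there is no potential, there is a nonempty finite multiset of mixed moves in which each non-pure label occurs equally often in sources and in targets. We turn this multiset into a round that does not reach consensus.

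Add to it a copy with the colours exchanged. Each move has two source slots and two target slots. For each type and colour, there are now equally many pure source slots and pure target slots. Hence there is a bijection $\sigma$ from target slots to source slots that preserves every non-pure label, and sends pure labels to pure labels of the same type and colour.

Place one agent in each source slot. A \emph{phase} performs the step of each move on its two agents, which pass to the corresponding target slots, and then reassigns all agents by $\sigma$. An agent always carries the label of its slot. After finitely many phases all agents are back in their initial slots. Restrict the resulting word to a connected component of its interaction graph. This gives a round $\zeta$, together with labels that vary periodically as $\zeta$ is repeated. Neither a move nor a reassignment can make a colour disappear. Since the moves are mixed, periodicity implies that both colours are present at all times.

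If no pure label ever occurs, then reassignment changes no label. A walker started on a coloured register keeps its colour forever, which contradicts Definition~\ref{def:consensus}.

Otherwise, after shifting time and exchanging colours if necessary, some agent $i$ has a pure blue label at the start of each period. We claim that there is a nonzero row vector $z\ge0$ with
\begin{equation}\label{eq:avoid}
(zQ_\zeta^k)^i\one=0\qquad\text{for all }k\ge0.
\end{equation}
This is impossible, because by~\eqref{eq:influence} the left side tends to $(z\one)\omega_i/\Omega>0$.

If no pure red label occurs, reassignment does not affect red registers. A walker started on a red register then stays on red registers, and its initial law serves as $z$.

Suppose that a pure red label does occur. Choose a row vector $\pi$ whose blocks lie in the polytopes $K_v$ and are supported on the coloured registers. Multiply it by the matrix of each step in turn. At each reassignment, replace the block of every agent with a pure label by a vector of $K_v$ supported on its new label. By~\eqref{eq:invariant}, the blocks stay in the polytopes, and they stay supported on coloured registers.

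Consider the red part of $\pi$, and let $z$ be its initial value. A step multiplies the red part by its matrix. A replacement changes one block of the red part by an element of $Z_v$: this element is a difference of two vectors of $K_v$ at a pure red agent, and zero at a pure blue one. By~\eqref{eq:invariant} and induction, the red part after $k$ periods differs from $zQ_\zeta^k$ by a vector with all blocks in the spaces $Z_v$. The two vectors thus have the same totals at every agent, which gives~\eqref{eq:avoid}. Finally, the sum of the red part is constant in time, and it is positive when a pure red label occurs. So $z\ne0$.
\end{proof}

\subsection{The Quadratic Bound}\label{sub:quadratic}

Assume that a potential $\phi$ exists. The vectors of $K_v$ are supported on essential registers, and by convexity some $u_v^\circ\in K_v$ is positive on all of them. By~\eqref{eq:invariant}, if $a$ is essential and $A_e(a,b)>0$, then $b$ is essential. So the essential registers evolve on their own, and in this subsection we discard the others.

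Let $X_v$ be the space of column vectors annihilated by $Z_v$. Equivalently, $x\in X_v$ if $ux$ has the same value for all $u\in K_v$. Call a state \emph{admissible} if its blocks lie in the spaces $X_v$. Since $\one\in X_v$, the states given by inputs are admissible. By~\eqref{eq:invariant}, steps preserve admissibility.

Consider a step with rule $e$ that takes the admissible pair of blocks $z=(x,y)$ to $A_ez=(x',y')$. Its \emph{range} is $r=\max z-\min z$.

\begin{prop}\label{prop:energy}
There is a constant $C_2$ such that, for every word on $n$ agents and every admissible initial state with entries in $[0,1]$, the ranges of the steps satisfy $\sum_tr_t\le C_2n^2$.
\end{prop}

To prove this we need a measure of how much a step averages. For $x\in X_v$ and $\theta\in\R$, define
\begin{equation}\label{eq:F}
F(x,\theta)=\max_{u\in K_v}\sum_au_a|x_a-\theta| .
\end{equation}
As a function of $\theta$, this is convex and piecewise linear, with slopes in $[-\omega_v,\omega_v]$. For a step as above, put
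\[
\delta(\theta)=F(x,\theta)+F(y,\theta)-F(x',\theta)-F(y',\theta),\qquad
\Delta=\max_\theta\delta(\theta).
\]
Let $\pi'$ be a pair of maximizers in~\eqref{eq:F} for $x'$ and $y'$, and let $\pi=\pi'A_e$. By the triangle inequality and~\eqref{eq:invariant},
\begin{equation}\label{eq:chain}
\begin{aligned}
F(x',\theta)+F(y',\theta)&=\sum_a\pi'_a\Big|\sum_bA_e(a,b)(z_b-\theta)\Big|\\
&\le\sum_b\pi_b|z_b-\theta|\le F(x,\theta)+F(y,\theta).
\end{aligned}
\end{equation}
Thus $\delta\ge0$. If $\theta\notin(\min z,\max z)$, both inequalities are equalities, the second by admissibility. So $\delta$ vanishes outside that interval.

\begin{lem}\label{lem:dissipation}
In the setting of Proposition~\ref{prop:energy}, $\sum_t\Delta_t\le\Omega\,(\sum_tr_t)^{1/2}$.
\end{lem}

\begin{proof}
Let $H_t(\theta)=\sum_iF(x^i(t),\theta)$, so that $H_t=H_{t-1}-\delta_t$. Denote derivatives in $\theta$ by a dot. Then
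\[
\int_0^1\dot H_t^2-\int_0^1\dot H_{t-1}^2=\int_0^1\dot\delta_t^2-2\int_0^1\dot H_{t-1}\dot\delta_t\ \ge\ \int_0^1\dot\delta_t^2 .
\]
The inequality follows by integration by parts, since $H_{t-1}$ is convex, $\delta_t\ge0$, and $\delta_t(0)=\delta_t(1)=0$. As $|\dot H_t|\le\Omega$, summation gives $\sum_t\int\dot\delta_t^2\le\Omega^2$. The function $\delta_t$ vanishes outside an interval of length $r_t$, so $\Delta_t\le(r_t\int\dot\delta_t^2)^{1/2}$. Now apply the Cauchy--Schwarz inequality to the sum over $t$.
\end{proof}

A single step can have $r>0$ and $\Delta=0$. The next lemma shows that such steps cannot dominate a long run, on a network of any size.

\begin{lem}\label{lem:coercive}
There is a constant $C_1$ such that, in the setting of Proposition~\ref{prop:energy},
\[
\sum_tr_t\le C_1\Big(\sum_t\Delta_t+n\Big).
\]
\end{lem}

\begin{proof}
Suppose not. For each $k\ge1$, choose a run on $n_k$ agents with $R_k:=\sum_tr_t>k(\sum_t\Delta_t+n_k)$.

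\emph{A limiting distribution of steps.} Let $\mathcal S$ be the compact set of pairs $(e,z)$ in which $z$ is an admissible pair of blocks for the rule $e$, with $\min z=0$ and $\max z=1$. For the $k$th run, let $\lambda_k$ be the probability measure on $\mathcal S$ that places mass $r_t/R_k$ at
\[
\big(e_t,\ (z_t-(\min z_t)\one)/r_t\big)
\]
for each step with $r_t>0$. Along a subsequence, $\lambda_k$ converges weakly to a probability measure $\lambda$. The function $\Delta$ is continuous on $\mathcal S$. It is unchanged by adding a constant to $z$, and it scales linearly with $z$. So $\int\Delta\,d\lambda_k<1/k$, and $\Delta=0$ holds $\lambda$-almost everywhere.

Let $g$ be a function on the disjoint union of the spaces $X_v$ such that
\begin{equation}\label{eq:homog}
g(\alpha x+\beta\one)=\alpha g(x)\qquad(\alpha\ge0,\ \beta\in\R).
\end{equation}
Such functions correspond exactly to functions on the compact set $\mathcal N$ of blocks with minimum $0$ and maximum $1$. Put
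\[
Dg(e,z)=g(x')+g(y')-g(x)-g(y).
\]
The sum of $Dg$ along a run telescopes at each agent. Hence
\[
\Big|\int Dg\,d\lambda_k\Big|\le\frac{2n_k}{R_k}\sup_{\mathcal N}|g|\le\frac2k\sup_{\mathcal N}|g| .
\]
If $g$ is continuous on $\mathcal N$, then $Dg$ is continuous on $\mathcal S$, and we obtain
\begin{equation}\label{eq:stationary}
\int Dg\,d\lambda=0 .
\end{equation}
The left side is the integral of $g$ against a finite signed measure on $\mathcal N$, namely a signed sum of four weighted images of $\lambda$. This measure annihilates continuous functions, so it is zero. Thus~\eqref{eq:stationary} holds whenever $g$ is bounded and Borel on $\mathcal N$. (If $\mathcal N$ is empty, then $g=0$ and~\eqref{eq:stationary} is trivial.)

\emph{A function that violates~\eqref{eq:stationary}.} Let $x\in X_v$, and let $\theta$ differ from all entries of $x$. The maximizers in~\eqref{eq:F} form a convex set, so one of them has a support containing the supports of all the others. Colour a register $a$ of this support red if $x_a<\theta$ and blue if $x_a>\theta$. This defines a label $\ell(x,\theta)$.

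If $\theta\notin[\min x,\max x]$, the label is pure. If $\min x<\theta<\max x$, it has both colours. Indeed, if the support of $u\in K_v$ lies on one side of $\theta$, then admissibility gives
\[
\sum_au_a|x_a-\theta|=|u(x-\theta\one)|=|u_v^\circ(x-\theta\one)|<\sum_a(u_v^\circ)_a|x_a-\theta|,
\]
so $u$ is not a maximizer. Now define
\[
g(x)=\int_\R\phi(\ell(x,\theta))\,d\theta .
\]
This function satisfies~\eqref{eq:homog} and is bounded on $\mathcal N$. It is Borel, because each label is taken on a semialgebraic set of pairs $(x,\theta)$.

Take $(e,z)\in\mathcal S$ with $\Delta=0$, and let $\theta\in(0,1)$ differ from all entries of $z$ and $A_ez$. Use maximizers of largest support as $\pi'$ in~\eqref{eq:chain}. Both inequalities there are equalities. The second equality says that the blocks of $\pi$ are maximizers for $x$ and $y$. The first says that $z_b-\theta$ has the sign of $(A_ez)_a-\theta$ whenever $\pi'_a>0$ and $A_e(a,b)>0$. Therefore the source $(\ell(x',\theta),\ell(y',\theta))$ and the target $(\ell(x,\theta),\ell(y,\theta))$ form a move. It is mixed by the preceding paragraph, because $z$ has entries on both sides of $\theta$.

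Integrating~\eqref{eq:potential} over $\theta\in(0,1)$ gives $Dg(e,z)\ge1$. This holds $\lambda$-almost everywhere and contradicts~\eqref{eq:stationary}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Put $R=\sum_tr_t$. The two lemmas give $R\le C_1(\Omega\sqrt R+n)$. Hence $R\le C_1^2\Omega^2+2C_1n$, and $\Omega\le n\max_v\omega_v$.
\end{proof}

\subsection{The Full Matrix Product}\label{sub:full}

The preceding argument ignores inessential registers and inadmissible states. To include them, we apply the potential at many scales of weight at once.

\begin{prop}\label{prop:poly}
If an agentwise $w$-holonomic protocol has a potential, then $T(B)\le B^C$ for some $C$ and all $B\ge2$. In particular, it is a consensus protocol.
\end{prop}

\begin{proof}
Scale $w$ so that its entries are at most $1$; this does not change the labels. Let $M\ge1$ be an integer with $|\phi|\le M$, and let $\kappa$ be the smallest nonzero entry of the matrices $A_e$.

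There is $\eta_0>0$ such that, for every $v$ and $u\in K_v$, the set $\{a:u_a\ge\eta_0\}$ contains the support of a vector of $K_v$. Indeed, if a set $S$ contains no such support, then $\max_{a\notin S}u_a$ has a positive minimum on the compact set $K_v$. Take $\eta_0$ to be the least of these minima.

For a population with $n\le B+1$, put
\[
\begin{gathered}
N=nm,\qquad \eta=\min\{\eta_0,1/(8N)\},\qquad R=4Mn,\\
J=16M(\lfloor\log_2B\rfloor+1),\qquad d=1/(12NRB).
\end{gathered}
\]
Let $\zeta=s_1\cdots s_L$ consist of $R\,\lceil1+N/(\eta\kappa^{J+1}d^2)\rceil$ rounds of length at most $B$. This number is polynomially bounded in $B$. We assume $\mu(Q_\zeta)>1/2$ and derive a contradiction.

Choose $f$ with entries in $[0,1]$ such that $Q_\zeta f$ has entries $\alpha,\beta$ with $\beta-\alpha>1/2$. Put
\[
\pi_k=\one^\top A_{s_1}\cdots A_{s_k},\qquad y_k=A_{s_{k+1}}\cdots A_{s_L}f .
\]
The law at time $k$ of a walker started at any register is bounded by $\pi_k$. So the walker is on a register with $\pi_k\ge\eta$ with probability at least $7/8$. The mean of $y_k$ at the walker's position does not depend on $k$. Applying this to the two walkers with means $\alpha$ and $\beta$ shows that, at each time $k$, among the registers with $\pi_k\ge\eta$ one has $y_k\le\alpha+1/8$ and another has $y_k\ge\beta-1/8$.

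\emph{A window with little averaging.} With squares of vectors taken entrywise, we have
\[
\sum_{a,b}\pi_{k-1}(a)A_{s_k}(a,b)\big(y_k(b)-y_{k-1}(a)\big)^2=\pi_ky_k^2-\pi_{k-1}y_{k-1}^2 .
\]
The sum of these nonnegative quantities over all $k$ is at most $N$. Hence, in some window of $R$ consecutive rounds, their sum is less than $\eta\kappa^{J+1}d^2$.

The vectors $y_k$ have at most $N(RB+1)$ distinct entries in this window. So $[\alpha+1/8,\beta-1/8]$ contains an open interval of length $d$ that avoids them all. At each time, call a register red if its value is below this interval, and blue if it is above. By the choice of the window, if $\pi_{k-1}(a)\ge\eta\kappa^J$ and $A_{s_k}(a,b)>0$, then $a$ at time $k-1$ and $b$ at time $k$ have the same colour.

\emph{Counting mixed moves.} The \emph{level-$l$ label} of an agent at time $k$ consists of its registers with $\pi_k\ge\eta\kappa^l$, with these colours. It is a label, since $\pi_k\ge wA_{s_1}\cdots A_{s_k}$ and $\eta\le\eta_0$. It changes only when the agent takes part in a step. For $0\le l\le J$, the level-$l$ labels of a pair before its step and the level-$(l+1)$ labels after it form a move.

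Let $\nu_l$ be the number of steps in the window for which this move is mixed. Then
\[
R\le\nu_0\le\nu_1\le\dots\le\nu_J\le RB .
\]
Only the first inequality needs proof. If a round had no mixed move at level $0$, each agent would keep a pure level-$0$ label of one colour throughout the round, and partners would have the same colour. By connectivity only one colour would occur, whereas both occur at all times.

Let $\Phi_l$ be the sum, over the steps of the window, of the values of $\phi$ on the two level-$l$ labels before the step. The corresponding sum for the labels after the steps differs from $\Phi_l$ by at most $2Mn=R/2$. So~\eqref{eq:potential}, and the vanishing of $\phi$ on pure labels, give
\[
\Phi_l-\Phi_{l+1}\ge\nu_l-R/2\ge\nu_l/2,\qquad|\Phi_l|\le2M\nu_l\qquad(0\le l\le J).
\]
For $l+16M\le J$, it follows that
\[
8M\nu_l\le\Phi_l-\Phi_{l+16M}\le4M\nu_{l+16M}.
\]
Thus $\nu_l$ at least doubles every $16M$ levels. This gives $\nu_J>RB$, a contradiction.
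\end{proof}

\begin{exmp}[Large exponents]\label{ex:tree}
Fix $\lambda\ge2$ and put $\epsilon=1/(2\lambda^3)$. Take one type, registers $0,1,2,3$, and two rules $\mathsf L$ and $\mathsf R$. Call the first agent of a step the parent and the second the child. We describe the matrices by the jumps of the walker.
\begin{itemize}
\item Under $\mathsf L$, from the parent's register $1$ or the child's register $3$, it jumps to the parent's register $2$ with probability $1-\epsilon$, and otherwise to the child's register $1$.
\item Under $\mathsf R$, from the parent's register $2$ or the child's register $3$, it jumps to the parent's register $3$ with probability $1-\epsilon$, and otherwise to the child's register $1$.
\item From every other register it jumps to register $0$ of either agent, with probability $1/2$ each.
\end{itemize}
The protocol is holonomic with $w=(1,0,0,0)$, and the registers $0$ perform ordinary pairwise averaging.

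To see that it is a consensus protocol, it suffices to show that under a repeated round every walker eventually reaches a register $0$. If not, the chain formed by the position and the time modulo the period has a closed class that avoids these registers. Suppose that this class passes through $l$ steps of kind $\mathsf L$ and $r$ steps of kind $\mathsf R$ in a period, where $l+r>0$. Each of them can leave the walker in register $1$ of the child. That agent must then be the parent in its next step, which must be one of the $l$ steps of kind $\mathsf L$. This assignment is injective, so $l+r\le l$ and $r=0$. But a step $\mathsf L$ can also leave the walker in register $2$, which requires a step $\mathsf R$. So $l=0$, a contradiction.

Now take two agents $o,o'$ of depth $0$, each the left child of the other. Let the right child of each be the root of a complete binary tree with leaves at depth $D\ge2$. There are $n=2^{D+1}$ agents. Write $\mathsf L_i$ and $\mathsf R_i$ for the steps of agent $i$ with its left and right child. The round is $\mathsf L_o\mathsf R_o\mathsf L_{o'}\mathsf R_{o'}$, followed by $\mathsf L_i\mathsf R_i$ for the other non-leaves in order of depth. It has $n$ steps. Each non-leaf $i$ takes part cyclically in $\mathsf L_i$, $\mathsf R_i$ and a step as a child. So a walker started in register $1$ of $o$ avoids the registers $0$ until it has entered a leaf.

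For $i$ of depth $p$, give $\mathsf L_i$ the height $2p+1$ and $\mathsf R_i$ the height $2p$. Let $h,h'$ be the heights of two successive steps of the walker. If it stays with the parent, then $h'\le h-1$, except that $h'=1$ when $h=0$. If it goes to the child, then $h'\le h+3$. So the conditional mean of $\lambda^{h'}$ is at most $\lambda^h+\lambda$. Entering a leaf requires a step of height at least $2D-2$. By optional stopping, this happens within $t$ rounds with probability at most $(tn+1)\lambda^{3-2D}$. A walker started in a register $0$ never leaves those registers. Hence
\[
T(n)\ge\lfloor\lambda^{2D-3}/(8n)\rfloor,
\]
which has order $n^{2\log_2\lambda-1}$.
\end{exmp}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:full}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertions~\ref{it:slow} and~\ref{it:path} are Propositions~\ref{prop:amplify} and~\ref{prop:path}. For assertion~\ref{it:fast}, Proposition~\ref{prop:potential} supplies a potential, so Section~\ref{sub:quadratic} applies. Let the \emph{spread} be the difference between the largest and the smallest essential register. It never increases.

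The ranges of the steps in a round add up to at least the spread at its start. To see this, let $\theta$ lie strictly between the extreme values at the start. Suppose that it belongs to none of the intervals $[\min z_t,\max z_t]$ of the round. Then each agent stays on one side of $\theta$ throughout the round, and partners are on the same side. This contradicts connectivity.

Consider $k$ consecutive rounds with initial spread $S$ and final spread $S'$. Proposition~\ref{prop:energy}, after shifting and scaling the state, gives $kS'\le C_2n^2S$. So the spread is at least halved every $\lceil2C_2n^2\rceil$ rounds. Finally, \eqref{eq:hol} gives $wx(t)=\sum_i\omega_i\xi_i$ at all times. Thus $\sum_i\omega_i\xi_i/\Omega$ is always a convex combination of the essential registers, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The polynomial bound follows from Propositions~\ref{prop:potential} and~\ref{prop:poly}. If the protocol is not a consensus protocol, some round satisfies $\mu(P_\gamma^k)=1$ for all $k$, so $T(B)=\infty$ for large $B$. If it is a non-holonomic consensus protocol, Theorem~\ref{thm:main} gives exponentially slow rounds of length $O(n)$ for all $n$ in an arithmetic progression. Since $T$ is nondecreasing, this proves assertion~\ref{it:gap}. Assertion~\ref{it:exponent} is Example~\ref{ex:tree}.

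For assertion~\ref{it:decide}, regard $w$ as an unknown in $\R^{m|V|}$. The block of $wP_\gamma$ at an agent of type $v$ is $w\Lambda$ for an $m|V|\times m$ matrix $\Lambda$. Let $\mathcal M_v$ be the set of matrices that arise in this way. These sets form the smallest family that contains the projections $w\mapsto w_v$ and is closed, for each rule $e$, under passing from a pair $(\Lambda,\Lambda')$ of the appropriate types to the two blocks of $[\Lambda\ \Lambda']A_e$.

Affine bases of the sets $\mathcal M_v$ are found by starting from the projections and applying the rules to pairs of basis elements, adding a result whenever it enlarges an affine hull. There are at most $m^2|V|^2$ additions. If $D$ is a common denominator of the entries of all $A_e$, the $k$th added matrix has entries that are multiples of $D^{-k}$ and at most $(2m)^k$. So the computation takes polynomial time. Holonomy is now the feasibility of the linear system
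\[
w\ge0,\qquad w_v\one\ge1,\qquad w\Lambda\one=w_v\one
\]
for all $v$ and all $\Lambda$ in the basis for $\mathcal M_v$.

If the system is feasible, choose a rational solution $w$. The same bases describe the polytopes $K_v$. Linear programming then lists the labels and decides whether a potential exists. By Propositions~\ref{prop:potential} and~\ref{prop:poly}, one exists exactly when the protocol is a consensus protocol.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
By~\eqref{eq:influence}, (a) implies (b) and (c). Under (b), exchanging the roles of two agents of the same type in a round shows that they have the same influence. So (a) follows from Proposition~\ref{prop:equal}. Assertion~\ref{it:slow} of Theorem~\ref{thm:main} shows that (c) implies (a). The equivalence of (a), (d) and (e) follows from Theorem~\ref{thm:full}.
\end{proof}

\section{Summary and outlook}\label{sec:conclusion}

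For a finite set of local stochastic matrices that reaches consensus under every periodic connected schedule, agentwise holonomy is equivalent to order independence of the influences, to the absence of dominant agents in large networks, and to subexponential worst-case convergence. When it holds, the essential registers compute the weighted average of the inputs to a fixed accuracy in order $n^2$ rounds, which is optimal. For this class of protocols, this characterizes the matrices that yield prescribed weights for the agents on every connected graph, with or without bridges.

Three questions remain. First, the constant in Lemma~\ref{lem:coercive} comes from compactness, and we have no explicit bound on it. Second, the slow schedules of Proposition~\ref{prop:amplify} are periodic and chosen against the protocol. We have not determined which non-holonomic protocols are also slow when the edges are activated uniformly at random. Third, our arguments use rank-one limits. It would be interesting to know which convergence times are possible when the limits have several clusters and permutation blocks, as in~\cite{bbb}.

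\end{document}
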